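\documentclass[letterpaper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\Triv}{\operatorname{Triv}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Decentralized Spectral Conditions for Fault-Tolerant Connectivity:\\ A Sharp Threshold at $2f+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

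\begin{document}
\maketitle

\begin{abstract}
The algebraic connectivity certifies that a robot network is connected, using one state per robot and neighbor-to-neighbor communication. We ask for an eigenvalue that certifies connectivity after any $f$ robot failures. The matrices allowed are weighted sums of fixed positive semidefinite terms, one for each link. In this class, a certificate that accepts every $k$-connected network can have a number of states per robot independent of the team size if and only if $k\ge 2f+1$. Rigidity matrices give such a certificate for $k=(f+1)(f+2)$. Our construction is explicit and only requires each robot to draw a generic real label. For biconnectivity, five states per robot suffice to accept every $3$-connected network, and five are necessary in large teams. For general $f$ and $k=2f+1$, the number of states needed in large teams lies between $2^{\Omega(\sqrt f)}$ and $2^{O(f^2)}$.
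\end{abstract}

\section{Introduction}

Much of the work on connectivity maintenance in multi-robot systems rests on one number, the second smallest eigenvalue $\lambda_2$ of the Laplacian matrix \cite{fiedler}. It is positive exactly when the network is connected, and it is concave in the link weights. Its eigenvector has one entry per robot, and multiplying by the Laplacian takes one exchange between neighbors. These properties lead to decentralized estimators, gradient controllers and barrier functions that let individual links appear and disappear \cite{yang,sabattini,ong}.

A connected network may still be split by a single failure. Zareh, Sabattini and Secchi \cite{zareh} looked for a spectral condition that excludes this. A robot weakens its own links, and the third smallest eigenvalue of the perturbed Laplacian gives a sufficient condition for that robot not to be an articulation point. A controller based on this condition is given in \cite{zareh2}. However, every robot under test defines a different eigenvalue problem on the whole network. Running all tests together may take a number of states per robot of order $n$, the team size. Testing all sets of $f$ robots in the same manner takes order $n^f$. It is natural to ask whether one matrix, with a fixed number of states per robot, can replace all of them.

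Several other approaches are known. Discrete distributed algorithms find small vertex cuts of a fixed graph \cite{pritchard,parter}, and random rubber-band embeddings test connectivity through a general position condition \cite{llw}. Neither provides an eigenvalue to be controlled. A controller can also preserve a selected subgraph of high connectivity \cite{luo}. With weights at most one, $\lambda_2>f$ excludes cuts of $f$ nodes \cite{fiedler}, but this inequality fails on long ring-shaped networks of any fixed connectivity. The best answer we know comes from rigidity theory, whose eigenvalue is already used in control \cite{zelazo}. The stiffness matrix of a generic framework in $\R^{f+1}$ has $f+1$ states per robot. If its first nontrivial eigenvalue is positive, the network survives $f$ failures. This eigenvalue is positive on all $(f+1)(f+2)$-connected graphs, and that connectivity cannot be lowered. This was proved by Lov\'asz and Yemini \cite{ly} for $f=1$ and by Vill\'anyi \cite{villanyi} in general.

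In this paper we determine the least connectivity at which any matrix of this kind can work. A \emph{local Laplacian} is a weighted sum of fixed positive semidefinite terms, one for each link. It is an \emph{$(f,k)$-certificate} if its first nontrivial eigenvalue $\mu$ satisfies
\[
\text{$k$-connected}\ \Longrightarrow\ \mu>0\ \Longrightarrow\ \text{connected after any $f$ failures}.
\]
We prove the following.
\begin{itemize}
\item For $k\ge 2f+1$ there is an explicit certificate, built from generic labels, whose number of states per robot does not depend on $n$ (Theorem~\ref{thm:main}).
\item For $k\le 2f$ and fixed $f$, every certificate needs $\Omega(n)$ states per robot (Theorem~\ref{thm:ring}). In particular, an exact local Laplacian for biconnectivity saves at most a factor of about two over testing the robots one by one.
\item For $f=1$ and $k=3$, five states suffice (Theorem~\ref{thm:five}), and they are necessary for large $n$ (Theorem~\ref{thm:lower}). The latter theorem also shows that a number of states polynomial in $f$ forces $k=\Omega(f^2/\log^2 f)$.
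\end{itemize}
The results concern the positivity of $\mu$; we do not bound its size from below.

Our matrix is a sheaf Laplacian in the sense of \cite{hansen}. It uses exterior algebra, as does the projective treatment of frameworks in \cite{crapo}. For $f=1$ its kernel describes intersecting lines. Raz \cite{raz} related such configurations in $3$-space to rigidity. Vermant \cite{vermant} studied the sheaf for $f=1$ in every dimension and characterized its independence by a sparsity count, which we do not use. Passing to a minimal counterexample, and the random order in Theorem~\ref{thm:five}, follow \cite{villanyi}. Proposition~\ref{prop:perc} adapts the contraction argument for link failures \cite{karger} to node failures, with the short connecting paths of \cite{censor}. The coloring step is close in spirit to the cut colorings of \cite{devos}, and the graphs in the Appendix extend those of \cite{ly}.

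Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} contains the construction and the main theorems. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The network is an undirected graph $\G=(\V,\E)$ with $\V=\{1,\dots,n\}$. Its weights $a_{ij}=a_{ji}\ge0$ are positive exactly on $\E$ and form the matrix $A$. The neighbors of $i$ form the set $\N_i$. We write $\G-X$ for the graph left after removing the nodes in $X$, and $K_B$ for the complete graph on $B$. As in \cite{zareh}, $\L^{R_i}$ is the Laplacian of $\G-i$. Eigenvalues are listed in increasing order, and $s_+=\max(s,0)$.

A graph is \emph{$k$-connected} if it has more than $k$ nodes and remains connected when fewer than $k$ are removed. Biconnected means $2$-connected. A $k$-connected graph is \emph{minimally} $k$-connected if deleting any edge destroys this property.

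\begin{lemma}[Mader \cite{mader}]\label{lem:mader}
Every cycle of a minimally $k$-connected graph contains a node of degree $k$.
\end{lemma}

Thus the nodes of degree above $k$ induce a forest. List them first, parents before children, and then list the others. In this order every node has at most $k$ earlier neighbors.

Let $\Lambda^m$ be the $m$-th exterior power of a $t$-dimensional coordinate space. Its basis vectors $e_I$ are indexed by the $m$-subsets $I$ of $\{1,\dots,t\}$, and over $\R$ they are orthonormal. The next facts follow by extending the independent vectors involved to a basis.

\begin{lemma}\label{lem:ext}
Let $P\in\Lambda^m$.
\begin{enumerate}[a)]
\item If $P\neq0$, the space of vectors $w$ with $w\wedge P=0$ has dimension at most $m$.
\item If $w_1,\dots,w_s$ are independent, then $w_1\wedge\dots\wedge w_s\wedge P=0$ if and only if $P\in\sum_j w_j\wedge\Lambda^{m-1}$.
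\end{enumerate}
\end{lemma}

Real vectors are \emph{generic} if all their coordinates together are algebraically independent over $\mathbb Q$. Independent standard Gaussian vectors are generic with probability one.

\section{Problem Statement}\label{sec:problem}

Throughout, $f\ge1$ and $n>k>f$.

\begin{definition}
A \emph{local Laplacian with $d$ states} assigns to every pair of robots a positive semidefinite quadratic form $q_{ij}$ on $\R^d\times\R^d$, independent of $A$. It defines the symmetric $nd\times nd$ matrix $L(A)$ by
\[
x^TL(A)x=\sum_{i<j}a_{ij}\,q_{ij}(x_i,x_j).
\]
\end{definition}

For a graph $H$ on a subset of $\V$, let $\Z(H)$ be the linear space of states on its nodes such that $q_{ij}(x_i,x_j)=0$ on each of its edges. Then $\ker L(A)=\Z(\G)\supseteq\Z(K_\V)$. Put $r=\dim\Z(K_\V)$. Excluding the case in which all forms vanish, the first nontrivial eigenvalue is
\[
\mu(A)=\lambda_{r+1}(L(A))=\min\{x^TL(A)x:\ \|x\|=1,\ x\perp\Z(K_\V)\}.
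\]
Like $\lambda_2$, it is concave and nondecreasing in the weights. It is positive exactly when $\Z(\G)=\Z(K_\V)$. A product $L(A)x$ costs one exchange of $d$ numbers between neighbors.

\begin{definition}
A local Laplacian is an \emph{$(f,k)$-certificate} if $\mu(A)>0$ whenever $\G$ is $k$-connected, and $\mu(A)=0$ whenever $\G$ is not $(f+1)$-connected.
\end{definition}

A controller that keeps $\mu>0$ then protects the team against any $f$ failures, and the constraint $\mu>0$ excludes no $k$-connected configuration. For instance, $\bigoplus_i\L^{R_i}$ is a $(1,2)$-certificate with $n-1$ states. Its eigenvalue is $\min_i\lambda_2(\L^{R_i})$, whose positivity is what the tests of \cite{zareh} aim to establish.

\begin{problem}\label{problem}
For which $f$ and $k$ are there $(f,k)$-certificates with a number of states independent of $n$? How many states are needed?
\end{problem}

\section{Main Contribution}\label{sec:main}

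Fix $t\ge f+2$. Each robot draws a \emph{label} $u_i\in\R^t$ and shows it to its neighbors. Let $\Pi_i$ and $\Pi_{ij}$ be the orthogonal projections of $\Lambda^f$ onto $\Lambda^f(u_i^\perp)$ and $\Lambda^f(\{u_i,u_j\}^\perp)$. Their kernels are $U_i=u_i\wedge\Lambda^{f-1}$ and $U_i+U_j$. Robot $i$ holds a state $x_i\in\Lambda^f(u_i^\perp)$, and we define
\begin{equation}\label{eq:L}
x^TL_{f,t}(A)x=\sum_{i<j}a_{ij}\,\|\Pi_{ij}(x_i-x_j)\|^2 .
\end{equation}
This is a local Laplacian with $\binom{t-1}{f}$ states. Its kernel contains the \emph{consensus states} $(\Pi_iP)_{i\in\V}$, $P\in\Lambda^f$. When some $f+1$ labels are independent, these form a space of dimension $\binom tf$ by Lemma~\ref{lem:ext}.

\begin{theorem}\label{thm:main}
Let $k\ge 2f+1$ and $t\ge\max\{2k,\ f\cdot 41^{k/(k-2f)}\}$. For every $n>k$ and generic labels, $L_{f,t}$ is an $(f,k)$-certificate with $r=\binom tf$. In particular, $2^{O(f^2)}$ states suffice for $k=2f+1$, and $2^{O(f)}$ states suffice for $k=3f$.
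\end{theorem}

The argument has the following steps.
\begin{enumerate}[a)]
\item A cut of at most $f$ nodes creates a kernel vector that is not a consensus state (Proposition~\ref{prop:sound}).
\item A coloring of the nodes bounds the kernel from above by numbers of connected components (Lemma~\ref{lem:color}).
\item In a smallest $k$-connected graph with an extra kernel vector, differentiation in the labels shows that removing nodes creates many such vectors (Lemmas~\ref{lem:min} and~\ref{lem:diff}).
\item Random failures leave too few components for b) and c) to hold together (Proposition~\ref{prop:perc}).
\end{enumerate}
We then treat biconnectivity and the lower bounds.

\begin{prop}\label{prop:sound}
Suppose that any $f+2$ labels are independent. If a set $S$ of at most $f$ nodes separates $a$ from $b$, then some $x\in\Z(\G)$ has $\Pi_{ab}(x_a-x_b)\ne0$. In particular, $\mu(A)=0$.
\end{prop}
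\begin{proof}
Let $P\in\Lambda^f$ be the wedge product of the labels of $S$ and of $f-|S|$ further vectors, chosen so that $u_a\wedge u_b\wedge P\ne0$. Put $x_i=\Pi_iP$ on the component of $\G-S$ containing $a$, and $x_i=0$ elsewhere. Since $\Pi_sP=0$ for $s\in S$, the vector $x$ agrees on each edge with a consensus state or with zero. Hence $x\in\Z(\G)$, while $\Pi_{ab}(x_a-x_b)=\Pi_{ab}P\ne0$.
\end{proof}

For the other implication we use polynomial equations. For a graph $H$ with node set $B\subseteq\V$, let
\begin{align*}
\Sol(H)&=\{x\in(\Lambda^f)^B:\ u_i\wedge u_j\wedge(x_i-x_j)=0\text{ on every edge $ij$ of $H$}\},\\
\Triv(H)&=\{(P+u_i\wedge Q_i)_{i\in B}:\ P\in\Lambda^f,\ Q_i\in\Lambda^{f-1}\}\subseteq\Sol(H).
\end{align*}
Regard the coordinates of the labels as indeterminates, work over the field $\F=\mathbb Q(u)$, and put
\[
z(H)=\dim\Sol(H)-\dim\Triv(H).
\]
The first space is the kernel, and the second the image, of a matrix polynomial in $u$. Substituting real labels cannot raise either rank, and generic labels preserve both. So the difference of dimensions is at least $z(H)$ for all real labels, with equality for generic ones. By Lemma~\ref{lem:ext}b), $z(\G)=0$ means that for generic labels the kernel of \eqref{eq:L} consists of the consensus states.

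\begin{lemma}\label{lem:color}
Let $\chi$ be a proper coloring of $H$ with colors $1,\dots,t$, and let $c(\cdot)$ count connected components. Then
\[
z(H)\le\sum_{|I|=f}\big(c(H-\chi^{-1}(I))-1\big)_+ .
\]
In particular, $z(H)=0$ if $H$ is $(f+1)$-connected and has at most $t$ nodes.
\end{lemma}
\begin{proof}
Substitute $u_i=e_{\chi(i)}$. The equation of an edge $ij$ now says that $x_i$ and $x_j$ have the same $I$-th coordinate for every $I$ avoiding $\chi(i)$ and $\chi(j)$. Thus $x$ is a solution exactly when, for each $I$, its $I$-th coordinate is constant on each component of $H-\chi^{-1}(I)$. It is trivial exactly when that coordinate is constant on the whole of $H-\chi^{-1}(I)$. This gives the bound. For the last claim, give all nodes different colors.
\end{proof}

\begin{lemma}\label{lem:min}
Let $t>k>f$, and suppose that some $k$-connected graph has $z>0$. Choose such a graph $\G$ with the fewest nodes, and then the fewest edges. Let $x\in\Sol(\G)\setminus\Triv(\G)$. Then $\G$ is minimally $k$-connected, and every node $v$ has two neighbors $v',v''$ such that
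\begin{equation}\label{eq:omega}
\omega_v:=u_{v'}\wedge u_{v''}\wedge(x_{v'}-x_{v''})\ne0 .
\end{equation}
\end{lemma}
\begin{proof}
Deleting an edge cannot decrease $z$, so $\G$ is minimally $k$-connected. By Lemma~\ref{lem:color}, it has $n>t\ge k+1$ nodes.

Suppose that $v$ has no such neighbors. Form $\G'$ from $\G-v$ by joining all pairs in $\N_v$. Then $x$ restricts to an element of $\Sol(\G')$. The graph $\G'$ is $k$-connected, since it has more than $k$ nodes and any path of $\G$ through $v$ can skip $v$. By minimality the restriction is trivial. After subtracting an element of $\Triv(\G)$, we may assume that $x_i=0$ for all $i\ne v$.

Now $u_j\wedge(u_v\wedge x_v)=0$ for all $j\in\N_v\cup\{v\}$. These labels span at least $f+2$ dimensions, and $u_v\wedge x_v\in\Lambda^{f+1}$. Lemma~\ref{lem:ext} gives $u_v\wedge x_v=0$, and then $x_v\in u_v\wedge\Lambda^{f-1}$. So $x$ is trivial, a contradiction.
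\end{proof}

The next lemma perturbs the label of one robot. The derivative of a solution then satisfies the equations of all links that avoid this robot.

\begin{lemma}\label{lem:diff}
In the setting of Lemma~\ref{lem:min}, fix $v',v''$ for every $v$. For $X\subseteq\V$ let $X^\circ=\{v\in X: v',v''\notin X\}$. Then
\[
z(\G-X)\ge(t-f-2)\,|X^\circ| .
\]
\end{lemma}
\begin{proof}
Define an $\F$-linear map $\Phi:\Sol(\G-X)\to\bigoplus_{v\in X^\circ}\Lambda^{f+3}$ by
\[
\Phi_v(y)=u_v\wedge u_{v'}\wedge u_{v''}\wedge(y_{v'}-y_{v''}).
\]
It vanishes on $\Triv(\G-X)$, so its rank is at most $z(\G-X)$. Moreover, $\Phi_v(y)=0$ whenever $y$ has an extension to $v$ that satisfies the equations of $vv'$ and $vv''$. To see this, write $y_{v'}-y_{v''}=(y_{v'}-y_v)+(y_v-y_{v''})$. In particular, $u_v\wedge\omega_v=0$.

Fix $v\in X^\circ$. Let $\partial$ be differentiation with respect to the $s$-th coordinate of $u_v$, and put $y=\partial x$. The coefficients of the equation of an edge avoiding $v$ do not involve $u_v$. Hence $y$ satisfies all these equations, and it restricts to an element of $\Sol(\G-X)$. For $w\in X^\circ\setminus\{v\}$ the edges $ww'$ and $ww''$ avoid $v$, so $\Phi_w(y)=0$. Differentiating $u_v\wedge\omega_v=0$ gives
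\[
\Phi_v(y)=u_v\wedge\partial\omega_v=-e_s\wedge\omega_v .
\]
Since $0\ne\omega_v\in\Lambda^{f+2}$, Lemma~\ref{lem:ext}a) shows that these vectors, for $s=1,\dots,t$, span at least $t-f-2$ dimensions. The image of $\Phi$ therefore contains a subspace of that dimension in each summand.
\end{proof}

We next count the components left by random failures. Call $v\in X$ \emph{buried} if $\N_v\subseteq X$. Let $b(X)$ be the number of buried nodes, and put
\[
h(X)=c(\G-X)+b(X)-1 .
\]

\begin{prop}\label{prop:perc}
Let $\G$ be any $k$-connected graph on $n$ nodes. Then $h$ is nonnegative and nondecreasing. If $X_q$ contains each node independently with probability $q\in(0,1)$, then
\[
\Ex\,h(X_q)\le(n-1)\,(qe^{1-q})^{k/2}.
\]
\end{prop}
\begin{proof}
For $v\in X$, let $m_v$ be the number of components of $\G-X$ adjacent to $v$, and let $\beta_v$ be the number of buried neighbors of $v$. Restoring $v$ changes the number of components by $1-m_v$, and $v$ is buried exactly when $m_v=0$. Hence
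\[
h(X)-h(X\setminus\{v\})=(m_v-1)_++\beta_v .
\]
Together with $h(\emptyset)=0$, this proves the first claim.

Let $M$ be the sum of those $m_v$ that are at least $2$. Let $J=\sum_{v\in X}\beta_v$. This is the total degree of the buried nodes, so $J\ge k\,b(X)$. Differentiating $g(q)=\Ex\,h(X_q)$ one node at a time gives
\begin{equation}\label{eq:russo}
q\,g'(q)=\Ex\sum_{v\in X_q}\big(h(X_q)-h(X_q\setminus\{v\})\big)\ge\tfrac12\Ex M+\Ex J .
\end{equation}

For a component $C$ of $\G-X$, let $C^+$ consist of $C$ and the nodes of $X$ adjacent to $C$ and to no other component. The sets $C^+$ are disjoint. Consider the pairs $(C,w)$ in which $w\notin C^+$ has a neighbor in $C^+$. Every such $w$ lies in $X$. If there are at least two components, the nodes paired with $C$ separate it from the others, so $C$ is in at least $k$ pairs. There are three kinds of pairs.
\begin{enumerate}[(i)]
\item The node $w$ is adjacent to $C$. Then $m_w\ge2$, and there are exactly $M$ such pairs.
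\item The node $w$ is buried. There are at most $J$ such pairs, because the sets $C^+$ are disjoint.
\item The node $w$ is adjacent to another component but not to $C$. Let $R$ count these pairs.
\end{enumerate}
For a pair of kind (iii), choose a neighbor $a\in C^+\setminus C$ of $w$. Put $X'=X\setminus\{a\}$ and $C'=C\cup\{a\}$. Then $(C',w)$ is a pair of kind (i) for $X'$. The node $a$ is the only neighbor of $w$ in $C'$, so the map $(X,C,w)\mapsto(X',C',w)$ is injective. The probability of $X$ is $q/(1-q)$ times that of $X'$. Therefore $\Ex R\le\frac{q}{1-q}\Ex M$.

The count of pairs gives $k\,(c(\G-X)-1)\le M+J+R$, which is also true when there is at most one component. Thus $k\,h(X)\le M+R+2J$, and by \eqref{eq:russo}
\[
k\,g(q)\le\frac{\Ex M}{1-q}+2\,\Ex J\le\frac{2q}{1-q}\,g'(q).
\]
This says that $g(q)\,(qe^{-q})^{-k/2}$ is nondecreasing. Since $g(1)=n-1$, the bound follows.
\end{proof}

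\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:sound}, it suffices to prove that $z(\G)=0$ for every $k$-connected graph. Applied to $K_\V$, this also gives $r=\binom tf$. Suppose otherwise, and take $\G$ from Lemma~\ref{lem:min}, with $n$ nodes.

Order the nodes so that each has at most $k$ earlier neighbors. Color them in this order, choosing $\chi(v)$ uniformly among those of the $t$ colors not used by its earlier neighbors. Independently, put each node in $X$ with probability $p=f/t$. Lemma~\ref{lem:diff} and Lemma~\ref{lem:color}, applied to $\G-X$, give
\begin{equation}\label{eq:both}
(t-f-2)\,|X^\circ|\le z(\G-X)\le\sum_{|I|=f}h\big(X\cup\chi^{-1}(I)\big).
\end{equation}

Fix $I$. Given all choices at earlier nodes, a node belongs to $X\cup\chi^{-1}(I)$ with probability at most
\[
\frac ft+\frac f{t-k}\le\frac{3f}t=:q<1 .
\]
So this set can be coupled, node by node, to lie inside $X_q$. Take expectations in \eqref{eq:both}, apply Proposition~\ref{prop:perc}, and divide by $n$:
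\begin{equation}\label{eq:final}
(t-f-2)\,p(1-p)^2\le\binom tf\Big(\frac{3ef}{t}\Big)^{k/2}.
\end{equation}
We have $f+2\le k\le t/2$ and $p\le1/4$, so the left side is at least $9f/32>1/4$. Using $\binom tf\le(et/f)^f$, $2f\le k-1$ and $k\ge3$, the square of the right side is at most
\[
e^{2f}(3e)^k\Big(\frac ft\Big)^{k-2f}\le\frac1e\Big(\frac{3e^2}{41}\Big)^{k}\le\frac1e\Big(\frac{3e^2}{41}\Big)^{3}<\frac1{16}.
\]
This is a contradiction. The stated numbers of states follow from $t=41^{2f+1}f$ and $t=41^3f$.
\end{proof}

The threshold is visible in \eqref{eq:final}: there are order $t^f$ coordinates, and each contributes order $t^{-k/2}$. For biconnectivity a geometric argument gives a much smaller $t$.

\begin{theorem}\label{thm:five}
For every $n\ge4$ and generic labels in $\R^6$, the matrix $L_{1,6}$ is a $(1,3)$-certificate with five states, and $\mu=\lambda_7(L_{1,6})$.
\end{theorem}
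\begin{proof}
Again it suffices to exclude the pair $\G,x$ of Lemma~\ref{lem:min}, now with $f=1$, $k=3$ and $t=6$. Let $y$ be a vector of six new indeterminates, and let $\ell_i$ be the line through $x_i+y$ with direction $u_i$, over the field $\F(y)$. The edge equations say that lines of adjacent nodes meet. By \eqref{eq:omega}, the lines $\ell_{v'}$ and $\ell_{v''}$ are disjoint, so they meet $\ell_v$ at different points. Fix a third neighbor $v'''$ of each $v$.

Describe a line by ten coordinates: five for its direction, scaled to have first entry $1$, and five for its point with first entry $0$. The field generated by the coordinates of all lines has transcendence degree at least $5n+5$ over $\mathbb Q$. Indeed, the directions contribute $5n$, and the five position coordinates of $\ell_1$ are algebraically independent over $\F$.

Reveal the lines in a uniformly random order. The \emph{cost} of $v$ is the transcendence degree of the coordinates of $\ell_v$ over those of the earlier lines. The costs add up to at least $5n+5$. A direction costs at most $5$, a point on a revealed line costs at most $1$, and a point on two revealed lines costs nothing. A line is determined by two of its points, or by a point and its direction.

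The number $j$ of nodes among $v',v'',v'''$ that precede $v$ is uniform on $\{0,1,2,3\}$. Their three lines meet $\ell_v$ in either three or two distinct points. Given $j$, the expected cost of $v$ is at most
\[
\begin{array}{l|cccc}
 & j=0 & j=1 & j=2 & j=3\\ \hline
\text{three points} & 10 & 6 & 2 & 2\\
\text{two points} & 10 & 6 & \frac13\cdot5+\frac23\cdot2 & 1
\end{array}
\]
Each row has average $5$. So the expected total cost is at most $5n$, a contradiction.
\end{proof}

The same matrix lets all robots test themselves at once, without estimating any eigenvalue.

\begin{coro}\label{coro:flag}
Take the parameters and generic labels of Theorem~\ref{thm:main} or Theorem~\ref{thm:five}. On a fixed connected network, run
\[
\dot x_i=-\sum_{j\in\N_i}a_{ij}\,\Pi_{ij}(x_i-x_j)
\]
from independent standard Gaussian states, and let $x^\infty$ be the limit. Flag a robot if two of its neighbors $a,b$ have $\Pi_{ab}(x^\infty_a-x^\infty_b)\ne0$. If $\G$ is $k$-connected, no robot is flagged. With probability one, every robot in an inclusion-minimal disconnecting set of size at most $f$ is flagged. This includes every articulation point.
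\end{coro}
\begin{proof}
The dynamics is $\dot x=-L_{f,t}(A)x$, so $x^\infty$ is a standard Gaussian vector in $\Z(\G)$. If $\G$ is $k$-connected, it is a consensus state and raises no flag. A node of a minimal disconnecting set $S$ has neighbors $a,b$ in different components of $\G-S$. By Proposition~\ref{prop:sound}, the linear map $x\mapsto\Pi_{ab}(x_a-x_b)$ is nonzero on $\Z(\G)$. Hence it is almost surely nonzero at $x^\infty$.
\end{proof}

\begin{remark}
Suppose that $a_{ij}$ is a smooth function of the positions $p_i,p_j$, and that $\mu$ is a simple eigenvalue with unit eigenvector $x$. Then
\[
\frac{\partial\mu}{\partial p_i}=\sum_{j\in\N_i}\|\Pi_{ij}(x_i-x_j)\|^2\,\frac{\partial a_{ij}}{\partial p_i}.
\]
This has the same one-hop form as the gradient of $\lambda_2$ used in \cite{yang,sabattini}.
\end{remark}

We now show that no local Laplacian improves on the connectivity $2f+1$. In the next two theorems the forms $q_{ij}$ are arbitrary. They may depend on $n$ and on the identities of the robots.

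\begin{theorem}\label{thm:ring}
Let $k\le2f$ and $n\ge2f+1$. Every $(f,k)$-certificate has
\[
d\ge\frac1{2f}\Big\lfloor\frac{n-2}{f}\Big\rfloor .
\]
\end{theorem}
\begin{proof}
For $f+1\le s\le n$, let $H_s$ have an edge $ij$ when $|i-j|\le f$ or $i,j\le s$. For $s<n$, let $D_s$ be the union of the complete graphs on $\{1,\dots,s\}$ and $\{s-f+1,\dots,n\}$. It contains $H_s$ and has a cut of $f$ nodes, so $\dim\Z(H_s)\ge\dim\Z(D_s)>r$.

If $s+f\le n$, then $\Z(H_{s+f})$ is a proper subspace of $\Z(H_s)$. Otherwise $\Z(D_s)\subseteq\Z(H_{s+f})$, and so $\Z(D_s)=\Z(D_s\cup H_{s+f})$. But $D_s\cup H_{s+f}$ consists of two cliques sharing $2f$ nodes. It is $2f$-connected, so its kernel has dimension $r$, a contradiction.

Put $m=\lfloor(n-2)/f\rfloor$. Taking $s=f+1,2f+1,\dots,mf+1$ gives $\dim\Z(H_{f+1})\ge r+m$.

Let $C$ join all nodes at cyclic distance at most $f$. This graph is $2f$-connected \cite{harary}. Its edges outside $H_{f+1}$ involve only the first $f$ and the last $f$ nodes. A vector of $\Z(H_{f+1})$ that vanishes on these nodes therefore lies in $\Z(C)$. Hence $r+m-2fd\le\dim\Z(C)=r$.
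\end{proof}

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $\theta=\sqrt{2/k}$. There is $n_0=n_0(f,k,d)$ such that every $(f,k)$-certificate with $d$ states on $n\ge n_0$ robots satisfies
\[
d\ge\frac{\theta}{(1-\theta)^f}\ge\theta e^{\theta f}.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

For $f=1$ and $k=3$ the first bound equals $2+\sqrt6>4$. For $k\le f^2$ the second gives $\theta f\le\ln(df)$, that is, $k\ge2f^2/\ln^2(df)$. Together with the earlier theorems, this gives the following answer to Problem~\ref{problem}.

\begin{coro}\label{coro:summary}
Let $d^*(f,k)$ be the least $d$ such that $(f,k)$-certificates with $d$ states exist for all large $n$, and let it be infinite if there is no such $d$.
\begin{enumerate}[a)]
\item $d^*(f,k)$ is finite if and only if $k\ge2f+1$.
\item $d^*(1,3)=5$.
\item $2^{\Omega(\sqrt f)}\le d^*(f,2f+1)\le2^{O(f^2)}$.
\item If $d^*(f,k(f))$ is bounded by a polynomial in $f$, then $k(f)=\Omega(f^2/\log^2f)$.
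\end{enumerate}
\end{coro}

\section{Examples}\label{sec:examples}

Both examples use $L_{1,6}$ with generic labels and are computed by hand. A kernel vector is a family of lines in $\R^6$, with directions $u_i$, in which the lines of neighbors meet. It is a consensus state when all lines pass through one point.

\begin{example}
Let two groups of robots communicate only through a robot $*$. Pass the lines of the first group through a point $P$, and those of the second through $P+u_*$. The line of $*$ contains both points. This gives a seventh independent kernel vector, so $\lambda_7=0$. Two neighbors of $*$ in different groups hold disjoint lines, which is what the flag of Corollary~\ref{coro:flag} detects.
\end{example}

\begin{example}
Let $\G$ be a cycle. A kernel vector is a closed polygon with sides $\alpha_iu_i$, so it is given by one corner and a solution of $\sum_i\alpha_iu_i=0$. The kernel has dimension $6+(n-6)_+$, and $\lambda_7>0$ exactly when $n\le6$. Thus biconnected networks that are not $3$-connected can receive either answer. The proof of Theorem~\ref{thm:ring} shows that long cycles are the obstacle to an exact test. Adding one robot linked to all the others makes the network $3$-connected, and then $\lambda_7>0$ for every length.
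\end{example}

\section{Conclusions and Future Works}\label{sec:conclusions}

One eigenvalue of a local Laplacian, with a number of states independent of the team size, can certify tolerance to $f$ failures on all $(2f+1)$-connected networks. It cannot do so on all $2f$-connected networks. For one failure and large teams, the least number of states at the threshold is five.

Two questions remain. The constants of Theorem~\ref{thm:main} are too large for practical use when $f\ge2$, and the gap in Corollary~\ref{coro:summary}c) is open. Also, we have no lower bound on $\mu$ for random labels. Such a bound would determine the numerical precision and the convergence time that an implementation needs.

\section*{Appendix}

We prove Theorem~\ref{thm:lower} in three steps.
\begin{enumerate}[a)]
\item We find a space $W$ of dimension at most $kd$ in which any $f$ nodes of a large set can be held at zero by a nonzero vector.
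\item Networks of cliques joined by a matching give inequalities between dimensions of subspaces of $W$.
\item We solve these inequalities.
\end{enumerate}

\subsection*{The space $W$}

Let $O_v=\{\xi: q_{vw}(\xi,0)=0\text{ for all }w\ne v\}$. Since the forms are positive semidefinite, $O_v$ is a subspace, and adding an element of it to $x_v$ changes no form. Restrict each state $x_v$ to a complement of $O_v$. This preserves the certificate property. So we may assume that $O_v=0$ and that each state has dimension at most $d$.

\begin{lemma}\label{lem:unique}
Let $H$ be a $k$-connected graph on a subset of $\V$. If $x\in\Z(H)$ vanishes on a set $T$ of $k$ nodes, then $x=0$. In particular, $\dim\Z(H)\le kd$.
\end{lemma}
\begin{proof}
Extend $x$ by zero, and join every node outside $H$ to $T$. The new graph is $k$-connected and has $x$ in its kernel, so $x\in\Z(K_\V)$. For $v\notin T$, consider the vector equal to $x_v$ at $v$ and to zero elsewhere. It lies in the kernel of the $k$-connected graph formed by $K_{\V\setminus\{v\}}$ and the edges from $v$ to $T$. Hence it lies in $\Z(K_\V)$, which gives $x_v\in O_v=0$.
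\end{proof}

There is a set $C$, with $k+1\le|C|\le k+1+2kd$, such that every element of $\Z(K_C)$ extends to an element of $\Z(K_\V)$. To find it, start with any $k+1$ nodes. By Lemma~\ref{lem:unique}, restriction from $\Z(K_{C'})$ to $\Z(K_C)$ is injective for $C'\supseteq C$. While adding one or two nodes lowers $\dim\Z(K_C)$, add them. This happens at most $kd$ times. At the end, each $x\in\Z(K_C)$ extends uniquely to any one further node. It also extends to any two further nodes, necessarily by the same values. These values satisfy all edges of $K_\V$.

Put $B=\V\setminus C$ and $W=\Z(K_B)$, taking $n$ so large that $|B|>k$. For $S\subseteq B$, let $W_S$ be the subspace of $W$ that vanishes on $S$.

We claim that $W_S\ne0$ when $|S|=f$. The graph $K_B\cup K_{C\cup S}$ has the cut $S$, so it has a kernel vector outside $\Z(K_\V)$. Subtract the element of $\Z(K_\V)$ that agrees with this vector on $C$. The difference is nonzero and vanishes on $C$. By Lemma~\ref{lem:unique} it vanishes on $C\cup S$. Its restriction to $B$ is thus a nonzero element of $W_S$.

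Let $N=2kd+2$. All dimensions $\dim W_S$ lie between $0$ and $kd$. By Ramsey's theorem for hypergraphs, for $n\ge n_0(f,k,d)$ there is a set $B'\subseteq B$ of $kN+f$ nodes such that
\[
\dim W_S=g_{|S|}\qquad\text{for all }S\subseteq B'\text{ with }|S|\le f+2 .
\]
The integers $g_j$ are nonincreasing, $g_f\ge1$, and $g_0-g_1\le d$.

\subsection*{Cliques joined by a matching}

Fix $0\le j\le f$ and a set $S\subseteq B'$ of $j$ nodes. Take a $k$-regular $k$-connected graph on $N$ vertices \cite{harary}. Replace each vertex $\alpha$ by its own clique of $k$ nodes of $B'\setminus S$, and attach its $k$ edges to different nodes of that clique. These edges form a matching of size $kN/2$. Finally, join the nodes of $S$ to one another and to all nodes of the cliques.

The resulting graph $H$ is $k$-connected. Indeed, removing fewer than $k$ nodes leaves every clique nonempty and destroys fewer than $k$ matching edges, and the original graph is $k$-edge-connected.

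Choose $y^\alpha\in W_S$ for each clique. Let $x$ agree with $y^\alpha$ on clique $\alpha$, and let it vanish on $S$. The map $(y^\alpha)\mapsto x$ is injective by Lemma~\ref{lem:unique}, and $x$ satisfies all edges outside the matching. Consider a matching edge $vw$, with $v$ in clique $\alpha$ and $w$ in clique $\beta$. It is satisfied if
\begin{equation}\label{eq:bar}
y^\alpha-y^\beta\in W_{S\cup\{v\}}+W_{S\cup\{w\}} .
\end{equation}
For if $y^\alpha-y^\beta=y'+y''$ is such a decomposition, then $y^\alpha-y'=y^\beta+y''$ is an element of $W$ that agrees with $x$ at both $v$ and $w$.

The subspace in \eqref{eq:bar} has codimension $\gamma_j=g_j-2g_{j+1}+g_{j+2}$ in $W_S$. Therefore
\[
Ng_j-\frac{kN}2\gamma_j\le\dim\Z(H)\le kd .
\]
As $N>2kd$, the integer $2g_j-k\gamma_j$ is less than $1$, and hence at most $0$. With $\delta_j=g_j-g_{j+1}\ge0$, this reads
\begin{equation}\label{eq:rec}
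\delta_j-\delta_{j+1}\ge\theta^2g_j,\qquad 0\le j\le f .
\end{equation}

\subsection*{Solution of the inequalities}

Put $\sigma_j=\delta_j+\theta g_j$. By \eqref{eq:rec},
\[
\sigma_{j+1}\le\delta_j-\theta^2g_j+\theta(g_j-\delta_j)=(1-\theta)\,\sigma_j .
\]
At $j=f$, \eqref{eq:rec} shows that the integer $\delta_f$ is positive, so $\sigma_f\ge1+\theta$. At $j=0$ it gives $\theta g_0\le\delta_0/\theta$, so $\sigma_0\le d\,(1+\theta)/\theta$. Hence
\[
1+\theta\le(1-\theta)^f\,d\,\frac{1+\theta}{\theta},
\]
which proves Theorem~\ref{thm:lower}. \qed

\end{document}
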